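# A Sharp Fourth-Root Latency Law for Safety Filters of Linear Systems with Polytopic Inputs and Analytic Strongly Convex Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter that applies each input $T$ seconds after requesting it, and then holds it, needs spare control authority. The event-triggered filter of Ogri et al. requires the control barrier function (CBF) feasibility margin $\delta_{\rm feas}$ to exceed a multiple of $T$. This paper shows that, for small $T$, a multiple of $T^4$ suffices. The result concerns linear systems with disturbances in a Euclidean ball, a polytopic input set, and a strongly convex safe set with analytic boundary, such as an ellipsoid. It covers all initial states outside a boundary layer of width $O(T^2)$. The constants are not explicit. They depend on the system and the safe set, but not on the disturbance bound. The filter solves one quadratic program per request and needs $O(\delta_{\rm feas}^{-1/4})$ requests per unit time. A controllable four-state example shows that no zero-order-hold controller can improve the exponent $1/4$. In that example, maintaining the pointwise CBF inequality forces $\Omega(\delta_{\rm feas}^{-1/3})$ updates per unit time. With a round input set, $\Omega(\delta_{\rm feas}^{-1/2})$ can be necessary.

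## I. Introduction

Safety filters based on control barrier functions (CBFs) correct a nominal input by solving a quadratic program (QP) [1]. On a digital platform, the corrected input arrives late and stays constant until it is replaced. Both effects consume control authority. When a disturbance uses almost all of that authority, the small remainder determines how fast the processor must be.

Sampled-data CBF methods compensate by strengthening the barrier condition. Holding and known delays are treated in [2]. The tightenings of [3] are linear in the sampling period, although the best of them removes only a layer of quadratic width from the safe set. In [4], the controller is modified so that sufficiently fast sampling preserves safety. Duality is used in [5] to impose the barrier condition on a set of possible states, with recursive feasibility left open. Without state constraints, second-order discretizations of linear differential inclusions are classical [6].

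The closest work is that of Ogri, Owolabi, Fina, Petersen, and Kamalapurkar [7], in which two leaky integrate-and-fire (LIF) states schedule QP requests that take effect after a latency $T$. Their guarantee requires $(a+b)T+\kappa<\delta_{\rm feas}$, where $a$ and $b$ bound the growth of the CBF residual and $\kappa>0$. The time between requests that they certify is less than $\delta_{\rm feas}/a$. Both quantities are linear in the margin.

This paper determines the optimal exponent for polytopic input sets and analytic strongly convex safe sets, a class that contains the spacecraft example of [7]. Theorem 1 shows that a latency of order $\delta_{\rm feas}^{1/4}$ is admissible under the timing protocol of [7], provided that the initial state lies outside a layer of width $O(T^2)$. Theorem 2 gives a matching lower bound for every triggering rule. We know of no earlier fourth-order bound of this kind.

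Holding an input does create a loss of order $T^2$. The main observation is that, for a polytope, the coefficient of this loss is bounded by the square root of the unused authority along an adjoint trajectory. A direction-dependent tightening of the safe set stores that authority and uses it to cancel the second-order loss. Three tools are borrowed. The delay is removed by prediction and set erosion, as in [8], [9]. The weighted integral in the tightening is a standard device for making Lyapunov functions strict [10]. The use of Noetherianity to obtain uniform estimates for analytic families is in the spirit of [11].

## II. Problem Formulation

Consider the system
$$\dot x=Ax+Bu+d(t),\qquad u\in\mathcal U,\qquad \|d(t)\|\le\bar d, \tag{1}$$
where $x\in\mathbb R^n$, $n\ge2$, the set $\mathcal U$ is nonempty, compact and convex, and $d$ is measurable. The safe set $\mathcal S=\{h\ge0\}$ is nonempty and compact, with $h\in C^1$ and $\nabla h\ne0$ on $\{h=0\}$. For an extended class-$\mathcal K$ function $\alpha$, the residual and the feasibility margin of [7] are
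$$r(x,u)=-\nabla h(x)\cdot(Ax+Bu)-\alpha(h(x))+\bar d\,\|\nabla h(x)\|,\qquad \delta_{\rm feas}=\min_{x\in\mathcal S}\max_{u\in\mathcal U}\{-r(x,u)\}.$$
The timing protocol is also that of [7].

**Definition 1.** A controller has *latency* $T$ if it issues requests at times $t_j\geq0$ with $t_{j+1}\ge t_j+T$, selects an input from the information available at $t_j$, and holds that input on $[t_j+T,t_{j+1}+T)$. An initial input, selected from $x(0)$, is held until $t_1+T$.

Let $N(t)$ be the number of input changes in $[0,t]$. Each change needs a request. The positive result uses two assumptions.

**Assumption 1.** The set $\mathcal U$ is a polytope.

**Assumption 2.** The set $\mathcal S$ is convex, $h$ is real analytic near $\partial\mathcal S$, and $\nabla^2h$ is negative definite on each tangent space of $\partial\mathcal S$.

Let $s(p)=\max_{x\in\mathcal S}p\cdot x$. Under Assumption 2, the Gauss map of $\partial\mathcal S$ is an analytic diffeomorphism. Hence $s$ is analytic for $p\neq0$, the point $\nabla s(p)\in\partial\mathcal S$ has outward normal $p$, and $s-4c_0\|\cdot\|$ is convex for some $c_0>0$ (see [12, Sec. 2.5]).

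Write $p_t=e^{tA^\top}p$ and $\mathcal Lf(p)=\frac{d}{dt}f(p_t)|_{t=0}$. Let $Q=-B\mathcal U$ and $\sigma(p)=\max_{v\in Q}p\cdot v$. Define the critical disturbance level and the distance to it by
$$d^*=\min_{\|p\|=1}\{\sigma(p)-\mathcal Ls(p)\},\qquad \mu=d^*-\bar d.$$
At $x=\nabla s(p)$ with $\|p\|=1$,
$$\max_{u\in\mathcal U}\{-r(x,u)\}=\|\nabla h(x)\|\,\big(\sigma(p)-\mathcal Ls(p)-\bar d\big).$$
Therefore, if $\delta_{\rm feas}>0$, then
$$\mu\ge\delta_{\rm feas}/H,\qquad H=\max_{\partial\mathcal S}\|\nabla h\|. \tag{2}$$

The objective is to find how the admissible latency and the necessary update rate scale when $(A,B,\mathcal U,h)$ is fixed and the margin is small. Throughout, $C$ denotes a constant that depends only on these fixed data and may change from line to line.

## III. Constraint Tightening

Let $f$ be analytic for $p\neq0$ and positively homogeneous of degree one. Then $f$ is Lipschitz on $\mathbb R^n$, and there is $K>0$ such that
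$$|f(p+y)-f(p)-\nabla f(p)\cdot y|\le K\|y\|^2\quad\text{for }\tfrac12\le\|p\|\le2,\ y\in\mathbb R^n. \tag{3}$$
This is Taylor's theorem for $\|y\|\le1/4$ and the Lipschitz bound otherwise. Since $\nabla^2f(p)p=0$, we also have
$$\max_{\|p\|=1}\|\nabla^2f(p)\|\le L\quad\Longrightarrow\quad L\|\cdot\|-f\ \text{ is convex}. \tag{4}$$

Define
$$g=\mathcal Ls+d^*\|\cdot\|,\qquad \gamma=\sigma-g\ge0,\qquad \chi(p)=(A^\top p)\cdot\nabla^2g(p)A^\top p.$$
The function $\gamma$ is the authority left unused in direction $p$ at the critical disturbance level. The function $\chi$ will appear as the coefficient of the second-order loss.

For each nonempty face $F$ of $Q$, including $Q$ itself, fix $v_F\in F$. Let $P_F$ be the orthogonal projection onto the span of $F-v_F$, and set
$$f_F(p)=\big(P_Fp,\ \|p\|(I-P_F)(\nabla g(p)-v_F)\big)\in\mathbb R^{2n},\qquad f_F(0)=0.$$
The functions $g$, $\chi$, and $f_F$ are analytic for $p\ne0$ and homogeneous of degree one. The first lemma shows that some $f_F$ is small wherever little authority is unused.

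**Lemma 1.** Under Assumptions 1 and 2, $\min_F\|f_F(p)\|^2\le C\|p\|\gamma(p)$ for all $p$.

*Proof.* By homogeneity, let $\|p\|=1$. Take $K$ from (3) for $g$, and let $y$ minimize the convex function
$$\Phi(y)=\sigma(p+y)-\nabla g(p)\cdot y+2K\|y\|^2.$$
Since $\sigma\ge g$, (3) gives $\Phi(y)\ge g(p)+K\|y\|^2$. Also $\Phi(y)\le\Phi(0)=g(p)+\gamma(p)$, so $K\|y\|^2\le\gamma(p)$.

Optimality gives $\nabla g(p)-4Ky\in\partial\sigma(p+y)$. This subdifferential is a face $F$ on which $v\mapsto(p+y)\cdot v$ is constant, so $P_F(p+y)=0$. The two blocks of $f_F(p)$ therefore have norms at most $\|y\|$ and $4K\|y\|$. ∎

For a constant $\tau_0\in(0,1]$, define
$$\psi(p)=\min_{|\tau|\le\tau_0}\min_F\|f_F(p_\tau)\|^2,\qquad \eta(p)=\Big(\int_0^1\psi(p_t)\,dt\Big)^{1/2}.$$
The next lemma is the step that needs both analyticity and the finiteness of the set of faces.

**Lemma 2.** Under Assumptions 1 and 2, $\tau_0$ can be chosen so that $|\chi(p_\tau)|\le C\eta(p)$ for all $p$ and all $|\tau|\le1$.

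*Proof.* See Appendix A. ∎

Fix this $\tau_0$. For $\epsilon,\lambda\in(0,1]$, define the tightening $\rho$ and the tightened set $\mathcal K$ by
$$R(p)=\int_0^1(1-t)\psi(p_t)\,dt,\qquad \rho(p)=\epsilon\lambda\sqrt{R(p)+\lambda^2\|p\|^2},$$
$$\mathcal K=\{x:\ p\cdot x\le s(p)-\rho(p)\text{ for all }p\}\subset\mathcal S.$$

**Lemma 3.** Under Assumptions 1 and 2, the following hold with $C$ independent of $\epsilon$ and $\lambda$.

1. $\epsilon\lambda^2\|p\|\le\rho(p)\le C\epsilon\lambda\|p\|$.
2. The function $C\epsilon\|\cdot\|-\rho$ is convex.
3. The map $t\mapsto\rho(p_t)$ is $C^1$, and for $\frac12\le\|p\|\le2$,
$$\mathcal L\rho(p)\ge\tfrac12\epsilon\lambda\,\eta(p)-\epsilon\psi(p)-C\epsilon\lambda^2. \tag{5}$$

*Proof.* See Appendix B. ∎

## IV. Event-Triggered Filter Architecture

### A. Clearance of a Held Input

Under a constant input $u$, the states reachable from $x$ at time $t$ form the set $X_t(x,u)+\mathcal W_t$, where
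$$X_t(x,u)=e^{At}x+\int_0^te^{A(t-\tau)}Bu\,d\tau$$
and the compact convex set $\mathcal W_t$ has support function $w_t(p)=\bar d\int_0^t\|p_\tau\|\,d\tau$.

Put $k_t=s-\rho-w_t$. For $\ell\in\{0,T\}$, define the *clearance*
$$\Gamma_\ell(z,u)=\min_{\|p\|=1,\ 0\le t\le T}\ \min\big\{s(p)-w_{\ell+t}(p)-p\cdot X_t(z,u),\ \ k_{\ell+T}(p)-p\cdot X_T(z,u)\big\}.$$
It is continuous and jointly concave in $(z,u)$. The inequality $\Gamma_0(x,u)\ge0$ says that holding $u$ from $x$ keeps the state in $\mathcal S$ on $[0,T]$ and places it in $\mathcal K$ at time $T$, for every disturbance. Since $w_T(p_t)+w_t(p)=w_{T+t}(p)$,
$$\Gamma_T(z,u)=\min_{x\in z+\mathcal W_T}\Gamma_0(x,u). \tag{6}$$

### B. Filter and Trigger

The function $\Gamma_T$ is the minimum of a continuous, compactly indexed family of affine functions. By uniform continuity, the minimum $\hat\Gamma$ of some finite subfamily satisfies
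$$\Gamma_T\le\hat\Gamma\le\Gamma_T+T^5/2\quad\text{on }\mathcal S\times\mathcal U. \tag{7}$$
This subfamily is selected offline. Let $u_{\rm des}$ be any nominal feedback law.

**Algorithm 1.**

1. Select an initial input $u\in\mathcal U$ with $\Gamma_0(x(0),u)>0$.
2. Hold $u$. Issue a request when $\Gamma_0(x(t),u)$ reaches zero, or at any earlier time.
3. At the request time $t_j$, set $z=X_T(x(t_j),u)$ and compute a feasible point of the QP
$$\min_{u'\in\mathcal U}\ \tfrac12\|u'-u_{\rm des}(x(t_j))\|^2\quad\text{subject to}\quad\hat\Gamma(z,u')\ge T^5. \tag{8}$$
4. At time $t_j+T$, replace $u$ by that point and return to Step 2.

Step 2 permits periodic requests, as well as additional requests from a performance trigger such as the second LIF state of [7].

## V. Safety and Execution Guarantees

### A. One-Step Feasibility

Feasibility will be proved by a minimax argument, in which an opponent selects a random time and a random direction. The following estimate controls that selection.

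**Lemma 4.** Suppose Assumptions 1 and 2 hold, $T\le\tau_0$, $e^{T\|A\|}\le2$, and $\|p\|=1$. Let $(t,q)$ be random with $0\le t\le T$ and $\|q\|=1$. Given $(t,q)$, let $\tau$ be uniform on $[0,t]$. Put
$$Y=q_{-\tau},\qquad D=\mathbb E\|q-p\|^2,\qquad M=\mathbb E(T-t).$$
Then
$$\mathbb Eg(Y)-g(\mathbb EY)\le C\big(T^2\,\mathbb E\eta(Y)+T^2M+\sqrt{TMD}+D+T^4\big), \tag{9}$$
$$\mathbb E\psi(Y)\le C\big(\gamma(\mathbb EY)+D+T^4\big). \tag{10}$$

*Proof.* See Appendix C. ∎

**Proposition 1.** Under Assumptions 1 and 2, there are positive constants $\epsilon,\Lambda,T_0,C_*$, depending only on $(A,B,\mathcal U,h)$, with the following property. Let $0<T\le T_0$, $\mu\ge C_*T^4$, $\lambda=\Lambda T^2$, and $\ell\in\{0,T\}$. If $z+\mathcal W_\ell\subset\mathcal K$, then some $u\in\mathcal U$ satisfies $\Gamma_\ell(z,u)\ge T^5$.

*Proof.* We require $\epsilon,\lambda\le1$, $T\le\tau_0$, and $e^{T\|A\|}\le2$. We also require that $c_0\|\cdot\|-\rho$ and $c_0\|\cdot\|-w_\ell$ be convex. The first convexity condition holds for small $\epsilon$ by Lemma 3. The second holds for small $T$ by (4), uniformly in $\bar d\le d^*$.

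*Reduction to the boundary.* The function $k_\ell-2c_0\|\cdot\|$ is convex and homogeneous, so it is the support function of a nonempty compact convex set. The set of admissible $z$ is $\{z:q\cdot z\le k_\ell(q)\text{ for all }q\}$, which is the sum of that set and a ball of radius $2c_0$. By concavity of $\Gamma_\ell$, it suffices to treat a boundary point $z$ of this sum. If $p$ is its unit outward normal, then for every unit vector $q$,
$$k_\ell(q)-q\cdot z\ge2c_0(1-q\cdot p)=c_0\|q-p\|^2. \tag{11}$$

Put $v=-Bu$. We have
$$q_{-t}\cdot X_t(z,u)=q\cdot z-\int_0^tq_{-\tau}\cdot v\,d\tau,\qquad w_{\ell+t}(q_{-t})=w_\ell(q)+\bar d\int_0^t\|q_{-\tau}\|\,d\tau.$$
Integrating $\mathcal L(s-\rho)$ along $q_{-\tau}$ then yields
$$k_{\ell+t}(q_{-t})-q_{-t}\cdot X_t(z,u)=k_\ell(q)-q\cdot z+\int_0^t\big[\phi_v(q_{-\tau})+\mu\|q_{-\tau}\|\big]d\tau, \tag{12}$$
where $\phi_v(y)=v\cdot y-g(y)+\mathcal L\rho(y)$.

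*Choice of the input.* For a constant $\beta>0$, define
$$\Xi(v;t,q)=\frac{c_0}{T}\|q-p\|^2+\beta T^2(T-t)+\frac\mu4+\int_0^1\phi_v(q_{-t\xi})\,d\xi.$$
We claim that some $v\in Q$ makes $\Xi\ge0$ for all $t\in[0,T]$ and all unit $q$.

The expectation $\mathbb E\Xi$ is affine and continuous in $v$ and in the law of $(t,q)$. Both range over compact convex sets, with the weak topology on laws. The minimax theorem [13] therefore allows the maximum over $v$ and the minimum over laws to be exchanged. It suffices to prove $\max_v\mathbb E\Xi\ge0$ for each law.

In the notation of Lemma 4, using $\sigma=g+\gamma$,
$$\max_{v\in Q}\mathbb E\Xi=\frac{c_0D}{T}+\beta T^2M+\frac\mu4+\gamma(\mathbb EY)-\big[\mathbb Eg(Y)-g(\mathbb EY)\big]+\mathbb E\mathcal L\rho(Y).$$
Apply (5), (9), (10), and the inequality $C\sqrt{TMD}\le c_0D/(2T)+C^2T^2M/(2c_0)$. For a constant $C_1\ge2$ that is independent of $\epsilon,\Lambda,\beta,T$, this gives
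$$\begin{aligned}\max_{v\in Q}\mathbb E\Xi\ \ge\ &\Big(\frac{c_0}{2T}-C_1\Big)D+(\beta-C_1)T^2M+(1-C_1\epsilon)\gamma(\mathbb EY)\\&+\Big(\frac{\epsilon\Lambda}2-C_1\Big)T^2\,\mathbb E\eta(Y)+\Big(\frac\mu4-C_1(1+\Lambda^2)T^4\Big).\end{aligned}$$
Choose $\epsilon\le1/C_1$ small enough for the initial requirements, and set
$$\beta=C_1,\qquad\Lambda=2C_1/\epsilon,\qquad C_*=4C_1(1+\Lambda^2).$$
Finally, choose $T_0\le\min\{\Lambda^{-1/2},c_0/(2C_1)\}$ small enough for the remaining requirements. All five terms are then nonnegative, which proves the claim.

*Clearance.* Take $u\in\mathcal U$ with $-Bu=v$. By (11), $\Xi\ge0$, and $\|q_{-\tau}\|\ge1/2$, the right side of (12) is at least $\mu t/4-\beta T^2t(T-t)$. Divide by $\|q_{-t}\|\in[1/2,2]$. As $q$ varies, $p'=q_{-t}/\|q_{-t}\|$ covers the unit sphere, so every unit $p'$ satisfies
$$k_{\ell+T}(p')-p'\cdot X_T(z,u)\ge\mu T/8\ge T^5,\qquad k_{\ell+t}(p')-p'\cdot X_t(z,u)\ge-\beta T^4/2.$$
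Adding $\rho(p')\ge\epsilon\Lambda^2T^4\ge\beta T^4$ to the second inequality gives
$$s(p')-w_{\ell+t}(p')-p'\cdot X_t(z,u)\ge\beta T^4/2\ge T^5.$$
Hence $\Gamma_\ell(z,u)\ge T^5$. ∎

### B. Safety and Execution Rate

**Theorem 1.** Suppose Assumptions 1 and 2 hold. There are $T_0,C_*,c>0$, depending only on $(A,B,\mathcal U,h)$, such that the following holds. Let
$$0<T\le T_0,\qquad C_*T^4\le d^*-\bar d,\qquad\operatorname{dist}(x(0),\mathbb R^n\setminus\mathcal S)\ge C_*T^2.$$
Then Algorithm 1, with the parameters of Proposition 1, can be initialized and has latency $T$. For every admissible disturbance, each QP (8) is feasible, $x(t)\in\mathcal S$ for all $t\ge0$, and at most $1+t/T$ requests occur in $[0,t]$.

If $\delta_{\rm feas}>0$, the first two conditions hold whenever $0<T\le c\,\delta_{\rm feas}^{1/4}$. For $T=c\,\delta_{\rm feas}^{1/4}$, the number of requests is at most $1+c^{-1}\delta_{\rm feas}^{-1/4}\,t$.

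*Proof.* Enlarge $C_*$ so that $\rho(p)\le C_*T^2\|p\|$, using Lemma 3. Then $x(0)\in\mathcal K$, and Proposition 1 with $\ell=0$ supplies the initial input.

Suppose Step 2 begins with $\Gamma_0(x,u)>0$. By continuity, $\Gamma_0\ge0$ up to and including the next request time $t_j$, or forever if there is no further request. The state thus remains in $\mathcal S$ until $t_j+T$, and
$$x(t_j+T)\in z+\mathcal W_T\subset\mathcal K.$$
In particular $z\in\mathcal S$. Proposition 1 with $\ell=T$ and (7) show that (8) is feasible. By (6) and (7), every feasible $u'$ satisfies $\Gamma_0(x(t_j+T),u')\ge T^5/2$. Step 2 therefore begins again with positive clearance.

Requests are at least $T$ apart, so the induction covers all $t\ge0$ and gives the count. The last statement follows from (2) and $\delta_{\rm feas}\le Hd^*$. ∎

**Remark 1.** As in [7], a solution that is returned early is stored until $t_j+T$. A faster processor can therefore also run with $T=c\,\delta_{\rm feas}^{1/4}$ and obtain the same request rate.

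## VI. Worst-Case Examples

The bounds in this section apply to all piecewise constant inputs, including inputs chosen with advance knowledge of the disturbance.

### A. A Box Input Set and an Ellipsoidal Safe Set

Consider the controllable system
$$\begin{aligned}\dot x_1&=-x_1+2u_2+d_1,&\dot x_2&=-x_2-x_3+u_2+d_2,\\ \dot x_3&=x_2-x_3+d_3,&\dot x_4&=u_1+d_4,\end{aligned} \tag{13}$$
with $\mathcal U=[-4,4]\times[0,1]$. Write $\zeta=(x_1,x_2,x_3)$ and $y=x_4-x_2$, and let
$$h=1-\|\zeta\|^2-y^2,\qquad\alpha(h)=2h,\qquad\bar d=1-\mu.$$
Assumptions 1 and 2 hold.

On $\mathcal S$, the input $u=(-4\operatorname{sgn}y,0)$ and the bound $\|\nabla h\|/2\le\|\zeta\|+\sqrt2|y|$ give
$$r/2=-1+y^2+y(u_1+x_2+x_3)+\bar d\,\|\nabla h\|/2\le-\mu-(3-2\sqrt2)|y|.$$
At $x=(1,0,0,0)$, every input gives $r/2=2u_2-\mu\ge-\mu$. Hence $d^*=1$ and $\delta_{\rm feas}=2\mu$.

**Theorem 2.** Let $0<\mu\le10^{-6}$, $\nu(t)=(1,\cos t,\sin t)/\sqrt2$, and $d(t)=(\bar d\nu(t),0)$. Suppose a piecewise constant input with values in $\mathcal U$ keeps a solution of (13) in $\mathcal S$ for all $t\geq0$.

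1. The input satisfies $\liminf_{t\to\infty}N(t)/t\ge\mu^{-1/4}/25$. If it is produced with latency $T$, then $T\le13\mu^{1/4}$.
2. If also $r(x(t),u(t))\le0$ almost everywhere, then $\liminf_{t\to\infty}N(t)/t\ge c'\mu^{-1/3}$ for an absolute constant $c'>0$.

*Proof.* Let $A_0$ be the system matrix of the $\zeta$-block and $b_0=(2,1,0)$. Then
$$\zeta(t)=\bar d\nu(t)+e^{A_0t}\big(\zeta(0)-\bar d\nu(0)\big)+\int_0^te^{A_0(t-\tau)}b_0\,u_2(\tau)\,d\tau.$$
Restrict attention to $t\ge\ln(2/\mu)$, where the second term has norm at most $\mu$.

Put $I=\int_0^te^{-(t-\tau)}u_2(\tau)\,d\tau\geq0$. The third term has norm at most $\sqrt5I$. Its inner product with $\nu(t)$ is at least $I/\sqrt2$, because $\nu(\tau)\cdot b_0\ge1/\sqrt2$. Thus $1\ge\nu\cdot\zeta\ge1-2\mu+I/\sqrt2$, and consequently
$$\nu\cdot\zeta\ge1-2\mu,\qquad\|\zeta-\nu\|\le9\mu,\qquad h+y^2=1-\|\zeta\|^2\le4\mu. \tag{14}$$

Fix a window $[j\pi-\pi/3,\,j\pi+\pi/3]$ in this range, with $j$ an integer. The input changes divide it into $m$ intervals of lengths $L_i$. Let $o_i$ be the oscillation of $y$ on the $i$th interval.

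Take second differences at the endpoints and midpoint of that interval. The second difference of $x_4$ vanishes, because $x_4$ is affine there. Since $|\cos t|\ge1/2$ on the window, that of $(\cos t)/\sqrt2$ has modulus at least $(1-\cos(L_i/2))/\sqrt2\ge L_i^2/13$. By (14), $L_i^2/13\le2o_i+36\mu$, so
$$L_i^2\le26o_i+468\mu. \tag{15}$$

By (14), $o_i\le4\sqrt\mu$, and (15) gives $L_i\le13\mu^{1/4}$. Hence $m\ge(2\pi/39)\mu^{-1/4}>3$. The window therefore contains a complete holding interval, which proves $T\le13\mu^{1/4}$. Each window contains $m-1$ input changes, and windows recur with period $\pi$. The rate is at least $(2/39)\mu^{-1/4}-1/\pi\ge\mu^{-1/4}/25$. This proves Part 1.

For Part 2, $r\le0$ implies $\dot h\ge-2h\ge-8\mu$. By (14), $b_0\cdot\zeta\ge0$ and
$$\tfrac{d}{dt}\|\zeta\|^2=2\big(-\|\zeta\|^2+\bar d\,\nu\cdot\zeta+u_2\,b_0\cdot\zeta\big)\ge-6\mu.$$
Thus $\frac d{dt}y^2\le14\mu$. Together with $0\le y^2\le4\mu$, this bounds the total variation of $y^2$ on a window by $63\mu$. Its variation on the $i$th interval is at least $o_i^2/2$, so $\sum_io_i^2\le126\mu$. Hölder's inequality and (15) now give
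$$(2\pi/3)^4m^{-3}\le\sum_iL_i^4\le C(\mu+m\mu^2).$$
Either $m\ge1/\mu$, or $m$ is at least a constant multiple of $\mu^{-1/3}$. Since $m-1\ge m/2$, Part 2 follows. ∎

### B. A Round Input Set

Assumption 1 cannot be removed from Theorem 1. Consider
$$\dot x=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix}x+u+d,\qquad\|u\|\le1,$$
with $h=1-\|x\|^2$, $\alpha(h)=2h$, and $\bar d=2-\mu$ for $0<\mu\le1$. Here $r/2=x\cdot u+\bar d\|x\|-1$, so $\delta_{\rm feas}=2\mu$.

**Proposition 2.** Let $\nu(t)=(\cos t,\sin t)$ and $d=\bar d\nu$. Every admissible piecewise constant input that keeps this system in $\mathcal S$ satisfies
$$\liminf_{t\to\infty}N(t)/t\ge\tfrac15\mu^{-1/2}-1.$$

*Proof.* We have $\frac d{dt}(\nu\cdot x)=-\nu\cdot x+\bar d+\nu\cdot u\ge1+\nu\cdot u-\mu$. Since $|\nu\cdot x|\le1$,
$$\int_0^t(1+\nu\cdot u)\,d\tau\le2+\mu t.$$
Divide $[0,t]$ at the input changes and at the integers. A piece of length $L\le1$ contributes at least $L-2\sin(L/2)\ge L^3/25$ to the integral. There are at most $N(t)+t+1$ pieces, so Hölder's inequality gives $t^3\le25(2+\mu t)(N(t)+t+1)^2$. Let $t\to\infty$. ∎

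## VII. Discussion

For system (13) and any fixed interior initial state, Theorems 1 and 2 determine both limits as the margin tends to zero. The largest admissible latency is $\Theta(\delta_{\rm feas}^{1/4})$, and the smallest worst-case long-run update rate is $\Theta(\delta_{\rm feas}^{-1/4})$. Periodic requests attain this rate. On this system, no event trigger, LIF or otherwise, improves on them by more than a constant factor in the worst case.

The filter of [7] keeps $r\le0$ at all times. Algorithm 1 guarantees only $h\ge0$. Part 2 of Theorem 2 shows that the residual condition must be given up to reach the exponent $1/4$.

Theorem 1 also assumes more than [7]. It needs a polytopic input set and an analytic strongly convex safe set, and it excludes initial states near the boundary. Its constants come from a compactness argument, so it gives no numerical latency for the spacecraft example. The QP (8) may have many constraints, and no bound on its solution time is claimed.

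## VIII. Conclusion

For linear systems with ball-bounded disturbances, polytopic inputs, and analytic strongly convex safe sets, a small latency $T$ costs $O(T^4)$ of disturbance tolerance for initial states outside a layer of width $O(T^2)$. The order four is optimal in this class and fails for round input sets. It remains open whether analyticity can be replaced by finite smoothness, and whether the exponent $1/3$ is always attainable in this class when the residual must stay nonpositive.

## Appendix: Technical Proofs

### A. Proof of Lemma 2

Fix a face $F$ and write $f=f_F$. The ring of germs of real analytic functions at a point is Noetherian [14]. At each unit vector, the increasing chain of ideals generated by the components of $f,\mathcal Lf,\dots,\mathcal L^jf$ is therefore stationary. On a neighborhood of that vector, the components of some $\mathcal L^{j+1}f$ are then linear combinations, with analytic coefficients, of those of $f,\dots,\mathcal L^jf$. Applying $\mathcal L$ gives the same statement for every larger $j$ on the same neighborhood.

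By compactness of the sphere and homogeneity, there are $n_0\ge1$ and $L$ such that $J_F=(f,\mathcal Lf,\dots,\mathcal L^{n_0}f)$ satisfies $\|\mathcal LJ_F\|\le L\|J_F\|$ for $p\ne0$. Grönwall's inequality gives
$$e^{-L|t|}\|J_F(p)\|\le\|J_F(p_t)\|\le e^{L|t|}\|J_F(p)\|. \tag{16}$$

For $\kappa\in(0,1]$, let
$$E_F(\kappa,p)=\Big\{t\in[0,1]:\ \min_{|\tau|\le\kappa}\|f(p_{t+\tau})\|<\kappa\|J_F(p)\|\Big\}.$$
We claim that the measure of this set tends to zero with $\kappa$, uniformly in $p$. Otherwise there are $\kappa_i\to0$ and $p^i$ for which the measures are bounded away from zero. Necessarily $J_F(p^i)\ne0$.

By (16) and the Arzelà–Ascoli theorem, a subsequence of the functions $t\mapsto f(p^i_t)/\|J_F(p^i)\|$ converges in $C^{n_0}([-1,2])$ to a function $\varphi$ for which $(\varphi,\varphi',\dots,\varphi^{(n_0)})$ never vanishes. By Taylor's theorem, $\varphi$ has only finitely many zeros in $[0,1]$. Along the subsequence, any other $t$ belongs to only finitely many of the sets $E_F(\kappa_i,p^i)$. Dominated convergence gives a contradiction.

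Since $Q$ has finitely many faces, $\tau_0$ can be chosen so that $\bigcup_FE_F(\tau_0,p)$ has measure at most $1/2$ for every $p$. Outside this union, $\psi(p_t)\ge\tau_0^2\min_F\|J_F(p)\|^2$. Hence
$$\min_F\|J_F(p)\|\le\sqrt2\,\eta(p)/\tau_0. \tag{17}$$

Finally, let $\xi=\nabla^2g(p)A^\top p$, which is bounded uniformly in $p\ne0$. For every face,
$$\chi(p)=(P_FA^\top p)\cdot\xi+(A^\top p)\cdot(I-P_F)\xi.$$
The first block of $\mathcal Lf_F(p)$ is $P_FA^\top p$. Its second block is $\|p\|(I-P_F)\xi$ plus a bounded multiple of the second block of $f_F(p)$. Therefore $|\chi|\le C\|J_F\|$ for every $F$. Evaluate this at $p_\tau$ and apply (16) and (17). ∎

### B. Proof of Lemma 3

Part 1 holds because $R$ is nonnegative, continuous, and homogeneous of degree two.

For Part 2, (4) gives $C_2$ such that $C_2\|p\|-\|f_F(p_t)\|^2/\|p\|$ is convex in $p$ for every $F$ and every $t\in[-1,2]$. Taking maxima and integrating shows that $C_2\|p\|-R(p)/\|p\|$ is convex.

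Let $\xi_1=(1+\max_{\|p\|=1}R(p))^{1/2}$. The arithmetic–geometric mean inequality gives
$$\rho(p)=\frac\epsilon2\min_{\lambda\le\xi\le\xi_1}\Big[\frac\lambda\xi\,\frac{R(p)}{\|p\|}+\Big(\frac{\lambda^3}\xi+\lambda\xi\Big)\|p\|\Big].$$
Here $\lambda/\xi\le1$ and $\lambda^3/\xi+\lambda\xi\le1+\xi_1$. Thus $\frac\epsilon2(C_2+1+\xi_1)\|p\|-\rho(p)$ is a maximum of convex functions.

For Part 3, differentiate $R(p_\tau)=\int_\tau^{\tau+1}(1+\tau-t)\psi(p_t)\,dt$ to obtain $\mathcal LR=\eta^2-\psi$, which is continuous. Hence
$$\mathcal L\rho=\frac{\epsilon\lambda}{2Z}\big(\eta^2-\psi+2\lambda^2\,p\cdot A^\top p\big),\qquad Z=\sqrt{R+\lambda^2\|p\|^2}.$$
Since $0\le R\le\eta^2$, we have $\lambda/2\le Z\le\eta+2\lambda$ for $\frac12\le\|p\|\le2$. The inequality $\eta^2/(\eta+2\lambda)\ge\eta-2\lambda$ now gives (5). ∎

### C. Proof of Lemma 4

Let $\bar\tau=\mathbb E\tau=\mathbb Et/2$, $\theta=\tau-\bar\tau$, and $\bar p=p_{-\bar\tau}$. Expanding $p_{-\tau}$ about $\bar\tau$ gives
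$$\|\mathbb EY-\bar p\|\le C(T^2+\sqrt D). \tag{18}$$

Put $G(y)=g(y)-\nabla g(\bar p)\cdot y$. Then $\nabla G(\bar p)=0$, and $G(\bar p)=0$ by homogeneity. The left side of (9) equals $\mathbb EG(Y)-G(\mathbb EY)$. By (3) and (18), $|G(\mathbb EY)|\le C(T^4+D)$.

Apply (3) at $p_{-\tau}$ to obtain
$$G(Y)\le G(p_{-\tau})+\big(e^{-\tau A}\nabla G(p_{-\tau})\big)\cdot(q-p)+C\|q-p\|^2.$$
Expanding in $\theta$ gives
$$G(Y)\le\tfrac12\chi(\bar p)\theta^2+a_3\theta^3+\theta\,a_1\cdot(q-p)+C\big(T^4+\|q-p\|^2\big), \tag{19}$$
where the scalar $a_3$ and the vector $a_1$ are nonrandom and bounded by $C$.

Let $\omega=(t-\mathbb Et)/2$. Because $\tau$ is conditionally uniform on $[0,t]$,
$$\mathbb E[\theta\mid t,q]=\omega,\qquad\mathbb E[\theta^3\mid t,q]=\omega^3+\omega t^2/4.$$
Moreover, $\mathbb E|\omega|\le M$ and $\mathbb E\omega^2\le\frac14\mathbb E(T-t)^2\le TM$. Therefore
$$|\mathbb E\theta^3|\le T^2M,\qquad|\mathbb E[\theta\,a_1\cdot(q-p)]|\le C\sqrt{TMD}.$$

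Next, $Y_\theta=q_{-\bar\tau}$ and $\chi$ is Lipschitz, so Lemma 2 gives $|\chi(\bar p)|\le C\eta(Y)+C\|q-p\|$. Taking expectations and multiplying by $T^2$,
$$T^2|\chi(\bar p)|\le C\big(T^2\,\mathbb E\eta(Y)+T^4+D\big).$$
Substituting these bounds into the expectation of (19) proves (9).

For (10), note that $|\theta|\le T\le\tau_0$. The definition of $\psi$, the Lipschitz continuity of each $f_F$, and (18) give
$$\sqrt{\psi(Y)}\le\min_F\|f_F(q_{-\bar\tau})\|\le\min_F\|f_F(\mathbb EY)\|+C\big(\|q-p\|+T^2+\sqrt D\big).$$
Square, take expectations, and apply Lemma 1 with $\|\mathbb EY\|\le2$. ∎
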